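\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The largest gap between the upper and lower bounds for the
reliability measure of a discrete distribution given its first $m$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, within an absolute constant factor and for all $1\le k\le n$
and $1\le m<n$, how far apart the sharp bounds for $P(S\ge k)$ can be when
the first $m$ moments of a r.v.\ $S$ on $\{0,\ldots,n\}$ are known. We also
find the asymptotically exact number of moments needed to reduce this gap
to $\varepsilon$, as $n\to\infty$ and $\varepsilon\to0$. The proofs rest on
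an analogue of the Chebyshev series for equally spaced points, with bounds
that depend neither on the degree nor on the number of points.
\end{abstract}

\section{Introduction}

Let $S$ count how many of $n$ events occur, and let $R_{k,n}=P(S\ge k)$.
The moments $\mu_i=E[S^i]$, $i=1,\ldots,m$, confine $R_{k,n}$ to an
interval. In this paper we determine how long that interval can be. For
$A\subseteq\{0,\ldots,n\}$ put
\[
W_m(A)=\max\big|P(S\in A)-P(S'\in A)\big|,
\]
the maximum being over all r.v.s $S,S'$ on $\{0,\ldots,n\}$ with the same
first $m$ moments. For $A=\{k,\ldots,n\}$ we write $W^{(m)}_{k,n}$, so that
\[
W^{(m)}_{k,n}=\max_{\mu_1,\ldots,\mu_m}
\big[\max R_{k,n}(\mu_1,\ldots,\mu_m)-\min R_{k,n}(\mu_1,\ldots,\mu_m)\big].
\]
Let $m_\varepsilon(A)$ be the least $m$ with $W_m(A)\le\varepsilon$.

The probabilities of the intersections of at most $m$ of the events
determine $\mu_1,\ldots,\mu_m$. For exchangeable events the converse holds,
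and every law on $\{0,\ldots,n\}$ comes from exchangeable events. Hence
$W_m(A)$ is also the largest uncertainty about $P(S\in A)$ that remains
when all those intersection probabilities are given. In this form, finding
$W_m(A)$ is the problem of approximate inclusion--exclusion.

For $m=3$ and given moments, both ends of the interval are computed by
Di~Cecco \cite{DiCecco}; see also Boros and Pr\'ekopa \cite{BP}, and
\cite{Prekopa} for the linear programs with general $m$. These results do
not say how many moments are enough. For the union of the events $(k=1)$,
Linial and Nisan \cite{LN} found the critical order $m\asymp\sqrt n$, and
the order of $\ln(1/W^{(m)}_{1,n})$ beyond it was found in \cite{KLS},
up to a logarithm, and in \cite{BCWZ}. Building on Paturi \cite{Paturi}
and Sherstov \cite{Sherstov}, de~Wolf \cite{deWolf} obtained the order of
$m_\varepsilon(A)$ for every $A$. For $A=\{k,\ldots,n\}$, $k\le(n+1)/2$ and
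$2^{-n}\le\varepsilon\le1/3$, it is
\begin{equation}\label{eq: deWolf}
m_\varepsilon(A)=\Theta\Big(\sqrt{nk}+\sqrt{n\ln(1/\varepsilon)}\Big).
\end{equation}
As far as we know, this is the most precise general result available. It
leaves an unknown constant factor in the exponent of $W^{(m)}_{k,n}$.

We determine $W^{(m)}_{k,n}$ itself within a factor $256$, for all
$1\le k\le n$ and $1\le m<n$ (Theorem~\ref{thm: width}). The answer is
simplest for the union. If $Y$ is a sum of $n$ independent uniform signs
and $n-m$ is odd, then
\begin{equation}\label{eq: union}
P(|Y|>m)\ \le\ W^{(m)}_{1,n}\ \le\ 64\,P(|Y|>m).
\end{equation}
The left inequality is due to Bogdanov, Mande, Thaler and Williamson
\cite{BMTW}; the right one shows that their bound is optimal up to a
constant. We also replace \eqref{eq: deWolf} by an asymptotic equality,
valid as $n\to\infty$ and $\varepsilon\to0$. It covers every event
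$\{S\ge k\}$, and every nontrivial $A$ whose indicator is constant on a
central interval of growing length (Theorem~\ref{thm: number}).

In reliability terms, these results give the order up to which the
dependence among the components of a $k$--out--of--$n$ system must be known
before its reliability is guaranteed to be determined. When $k$ and $n-k$
are large, the transition takes place at order $2\sqrt{k(n-k)}$. They also
have a meaning in complexity theory, since $m_{2\varepsilon}(A)$ is the
$\varepsilon$--approximate degree of the symmetric Boolean function
defined by $A$.

Section~\ref{sec: geometry} turns the problem into one of approximation
and introduces our main tool. Section~\ref{sec: result} contains the
results. The longer proofs are in the appendices.

\section{Some Geometry}\label{sec: geometry}

The admissible values of $(\mu_1,\ldots,\mu_m,R_{k,n})$ form the prismatoid
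studied in \cite{DiCecco}, namely the convex hull of the points
$(x,\ldots,x^m,\one_{x\ge k})$, $x=0,\ldots,n$. The number $W^{(m)}_{k,n}$
is the length of its longest vertical chord. By duality, it is also the
least vertical distance between two parallel hyperplanes enclosing it.

To make this precise, let $\mathcal P_m$ be the space of polynomials of
degree at most $m$, viewed as functions on $\{0,\ldots,n\}$. Norms and
inner products refer to counting measure, and $\delta_x$ is the indicator
of $\{x\}$. Linear programming duality gives
\[
e_m(f):=\min_{Q\in\mathcal P_m}\|f-Q\|_\infty
=\max\{\langle f,\psi\rangle:\ \psi\perp\mathcal P_m,\ \|\psi\|_1\le1\}.
\]
The difference of two laws with the same first $m$ moments is orthogonal to
$\mathcal P_m$ and has $\ell^1$ norm at most $2$. Conversely, if
$\psi\perp\mathcal P_m$ and $\|\psi\|_1=2$, the positive and negative
parts of $\psi$ are two such laws. Therefore
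\begin{equation}\label{eq: duality}
W_m(A)=2e_m(\one_A).
\end{equation}
The $n$--th difference annihilates $\mathcal P_{n-1}$. Counting
dimensions, we get, for $m<n$,
\begin{equation}\label{eq: perp}
\mathcal P_m^\perp=\Big\{x\mapsto(-1)^x\tbinom nx Q(x):\
Q\in\mathcal P_{n-m-1}\Big\}.
\end{equation}

Throughout, $N=n+1$ and $a_t=\sqrt{t(N-t)}$. We use the normalized
Krawtchouk functions
\[
u_j(x)=2^{-n/2}\binom nx^{1/2}\binom nj^{-1/2}K_j(x),\qquad
K_j(x)=\sum_i(-1)^i\binom xi\binom{n-x}{j-i},
\]
for $0\le j,x\le n$. The following facts are standard \cite[Ch.~5]{MS}.
The polynomial $K_j$ has degree $j$, the matrix $(u_j(x))$ is symmetric and
orthogonal, and
\begin{gather}
a_{j+1}u_{j+1}(x)+a_ju_{j-1}(x)=(n-2x)u_j(x),\label{eq: rec}\\
u_{n-j}(x)=(-1)^xu_j(x),\qquad u_j(n-x)=(-1)^ju_j(x).\label{eq: sym}
\end{gather}
Note that $a_0=a_{n+1}=0$. For $0\le r\le n$ define
\[
\psi_r(x)=(-1)^x\,u_{\lfloor (n-r)/2\rfloor}(x)\,u_{\lceil (n-r)/2\rceil}(x).
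\]
By the Cauchy--Schwarz inequality $\|\psi_r\|_1\le1$, and by
\eqref{eq: perp} the functions $\psi_{m+1},\ldots,\psi_n$ form a basis of
$\mathcal P_m^\perp$. The next theorem, proved in Appendix~A, says that
the dual basis is uniformly bounded.

\begin{thm}\label{thm: basis}
For every $n\ge1$ there are polynomials $C_0,\ldots,C_n$, with
$C_r\in\mathcal P_r$ and $\|C_r\|_\infty\le32$, such that every function
$f$ on $\{0,\ldots,n\}$ satisfies
\[
f=\sum_{r=0}^n\langle f,\psi_r\rangle\,C_r .
\]
\end{thm}

As in the Chebyshev series on an interval, the polynomials are bounded and
the coefficients are bounded by $\|f\|_\infty$. This holds for all degrees
up to $n$.

Let $0\le m<n$. Denote by $H_m(f)$ the matrix with entries
\[
H_{ij}=\sum_{x=0}^n(-1)^xf(x)u_i(x)u_j(x),\qquad
i,j\ge0,\quad n-2i>m,\quad n-2j\ge m .
\]
Write $\|H\|$ for the largest singular value of a matrix $H$, and
$\|H\|_*$ for the sum of its singular values.

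\begin{cor}\label{cor: matrix}
For $0\le m<n$ and every real function $f$ on $\{0,\ldots,n\}$,
\[
\|H_m(f)\|\ \le\ e_m(f)\ \le\ 64\,\|H_m(f)\|_* .
\]
\end{cor}

\begin{proof}
The indices satisfy $i+j\le n-m-1$. By \eqref{eq: perp},
$H_m(f)=H_m(f-Q)$ for $Q\in\mathcal P_m$. The latter is a submatrix of the
operator of multiplication by $(-1)^x(f-Q)$, written in an orthonormal
basis. This gives the left inequality. Truncating the expansion in
Theorem~\ref{thm: basis} gives
$e_m(f)\le32\sum_{r>m}|\langle f,\psi_r\rangle|$. These coefficients are
the entries $H_{ii}$ and $H_{i,i+1}$. The absolute values of the entries
on any one diagonal add up to at most $\|H\|_*$.
\end{proof}

\begin{rem}
The left inequality follows the idea of \cite{BMTW}, where the test
function is parity times a square. The construction of $C_r$ is a discrete
version of the biorthogonality between squared eigenfunctions and
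derivatives of products of solutions. This is familiar in inverse spectral
theory \cite{PT} and, for the harmonic oscillator, in quantum tomography
\cite{LMKRR}. What we add is its use for approximation on
$\{0,\ldots,n\}$, together with the uniform bound.
\end{rem}

\section{The main result}\label{sec: result}

\subsection{The gap between the bounds}

Let $Y_{n,x}$ be a r.v.\ taking the value $n-2j$ with probability
\[
u_j(x)^2=2^{-n}\binom nx\binom nj^{-1}K_j(x)^2,\qquad j=0,\ldots,n,
\]
and put
\[
\tau_n(x,m)=\sqrt{P(Y_{n,x}>m)\,P(Y_{n,x}\ge m)} .
\]
When $n-m$ is odd this is just $P(Y_{n,x}>m)$.

\begin{thm}\label{thm: width}
Let $1\le m<n$. Then
\begin{align}
2\,\tau_n(k,m)&\le W_m(\{k\})\le128\,\tau_n(k,m),
&&0\le k\le n,\label{eq: exactly}\\
\tau_{n-1}(k-1,m-1)&\le W^{(m)}_{k,n}\le256\,\tau_{n-1}(k-1,m-1),
&&1\le k\le n.\label{eq: atleast}
\end{align}
\end{thm}

The matrix $H_m(\delta_k)=(-1)^k\big(u_i(k)u_j(k)\big)$ has rank one, and
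its nonzero singular value is $\tau_n(k,m)$. So \eqref{eq: exactly} follows
at once from \eqref{eq: duality} and Corollary~\ref{cor: matrix}. The proof
of \eqref{eq: atleast} is in Appendix~B. Since $Y_{n,0}$ is distributed as
a sum of $n$ independent uniform signs and $W^{(m)}_{1,n}=W_m(\{0\})$, the
case $k=0$ of \eqref{eq: exactly} gives \eqref{eq: union}.

\subsection{The number of moments}

Let $J$ be the symmetric matrix indexed by $\{0,\ldots,n\}$ whose only
nonzero entries are $J_{x-1,x}=J_{x,x-1}=a_x$. By \eqref{eq: rec} and the
symmetry $u_j(x)=u_x(j)$, we have $Ju_j=(n-2j)u_j$. Hence
$E[Y_{n,x}^p]=(J^p)_{xx}$. If $\min(x,n-x)\to\infty$, then
$a_{x+l}/a_x\to1$ for each fixed $l$. So $(J^p)_{xx}/a_x^p$ tends to the
number of closed walks of length $p$ from a point of $\mathbb Z$. It
follows that
\begin{equation}\label{eq: arcsine}
Y_{n,x}/a_x\longrightarrow2\cos U\quad\text{in law and in all moments},
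\end{equation}
where $U$ is uniform on $[0,\pi]$. With \eqref{eq: atleast} this locates
the transition.

\begin{cor}\label{cor: transition}
Suppose that $1\le m<n$, $\min(k,n-k)\to\infty$ and
$m/\big(2\sqrt{k(n-k)}\big)\to\theta<\infty$. If $\theta\ge1$, then
$W^{(m)}_{k,n}\to0$. If $\theta<1$, then
\[
\frac{\arccos\theta}{\pi}\le\liminf W^{(m)}_{k,n}
\le\limsup W^{(m)}_{k,n}\le256\,\frac{\arccos\theta}{\pi}.
\]
\end{cor}

The same critical curve appears in Rakhmanov's work \cite{Rakhmanov}, where
it delimits the region in which polynomials bounded on an equally spaced
grid stay bounded between the grid points.

Beyond the transition the gap decays exponentially. For $0\le t\le N/2$
and $0\le y\le N$, put $I(t,y)=0$ if $y\le2a_t$, and otherwise
\begin{equation}\label{eq: rate}
I(t,y)=\int_{2a_t}^{y}\artanh\frac{\sqrt{s^2-4a_t^2}}{N-2t}\,ds .
\end{equation}
Let $m^*(n,k,\varepsilon)$ be the largest $y\in[0,N]$ with
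$I(k,y)\le\ln(1/\varepsilon)$.

For $1\le k\le N/2$, we say that $A$ has \emph{index} $k$ if, after
complementing $A$ and reflecting it by $x\mapsto n-x$ when necessary, it
contains $k-1$ and no integer of $[k,n-k]$. Neither operation changes
$W_m(A)$. Every $A$ other than $\emptyset$ and $\{0,\ldots,n\}$ has an
index, and $\{k,\ldots,n\}$ has index $k$. The following theorem is proved
in Appendix~C.

\begin{thm}\label{thm: number}
Let $n\to\infty$ and $0<\varepsilon=\varepsilon_n\to0$, and let $A=A_n$
have index $k=k_n\le(n+1)/2$. Assume either that $A=\{k,\ldots,n\}$ or that
$n-2k\to\infty$. Then
\[
m_\varepsilon(A)=(1+o(1))\,m^*(n,k,\varepsilon).
\]
In particular,
\[
m_\varepsilon(A)\sim
\begin{cases}
2\sqrt{k(n-k)} & \text{if }\ln(1/\varepsilon)=o(k),\\[2pt]
\sqrt{2n\ln(1/\varepsilon)} & \text{if }k=o(\ln(1/\varepsilon))
\text{ and }\ln(1/\varepsilon)=o(n).
\end{cases}
\]
\end{thm}

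Thresholds above the middle are covered by
$W^{(m)}_{k,n}=W^{(m)}_{n+1-k,n}$.

As an example, take a large system that works when a tenth of its
components work. Then $0.6\,n$ moments determine its reliability up to
$o(1)$. With $0.61\,n$ moments the gap is exponentially small in $n$, by
\eqref{eq: upper} below. With $0.59\,n$ moments it is bounded away from
zero. For a jury voting by simple majority, a vanishing gap requires
$(1-o(1))n$ moments.

The constants in our upper bounds have not been optimized, and we do not
determine the leading constant of $m_\varepsilon(A)$ for fixed
$\varepsilon$. The lower bound in \eqref{eq: atleast} is attained for
$m=n-1$, where \eqref{eq: perp} gives
$W^{(n-1)}_{k,n}=2^{1-n}\binom{n-1}{k-1}$.

\section*{Appendix A: Proof of Theorem \ref{thm: basis}}

\subsection*{A second solution of the recurrence}

Fix $x$ and put $b=n/2-x$. Call $(v_0,\ldots,v_n)$ a \emph{solution} if
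$a_{j+1}v_{j+1}+a_jv_{j-1}=2bv_j$ for $0<j<n$. The solutions form a plane.
For a solution $v$ define
\[
v_j'=a_{j+1}v_{j+1}-bv_j\quad(j<n),\qquad
v_j'=bv_j-a_jv_{j-1}\quad(j>0).
\]
The two formulas agree when both apply. With $q_j=a_j^2-b^2$ we have
\begin{equation}\label{eq: transfer}
\begin{pmatrix}v_j\\ v_j'\end{pmatrix}
=\frac1{a_j}\begin{pmatrix}b&1\\-q_j&b\end{pmatrix}
\begin{pmatrix}v_{j-1}\\ v_{j-1}'\end{pmatrix},\qquad1\le j\le n .
\end{equation}
We call this \emph{step $j$}. It has determinant $1$, so the Wronskian of
two solutions does not depend on $j$.

The reflection $\tilde v_j=v_{n-j}$ preserves solutions and satisfies
$\tilde v_j'=-v_{n-j}'$. It therefore reverses the sign of the Wronskian,
and its eigenvalues on the plane of solutions are $1$ and $-1$. By
\eqref{eq: rec} and \eqref{eq: sym}, $\phi_j=u_j(x)$ is a solution of parity
$(-1)^x$. Let $\chi$ be the solution of the opposite parity normalized by
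\[
\phi_j\chi_j'-\phi_j'\chi_j=1 .
\]
Put $G_j=\phi_j\chi_j$, and define $D_t=D_t(x)$ for
$t=0,\frac12,1,\ldots,n$ by
\[
D_j=\phi_j\chi_j'+\phi_j'\chi_j,\qquad
D_{j-1/2}=\phi_{j-1}\chi_j'+\phi_{j-1}'\chi_j .
\]
Substituting the definition of the primes gives
\begin{equation}\label{eq: half}
D_{j-1/2}=a_j(G_j-G_{j-1}),\qquad
D_{j-1}+D_j=\frac{2b}{a_j}\,D_{j-1/2}.
\end{equation}
By parity, $\phi_j\chi_j$ and $\phi_j'\chi_j'$ change sign under
$j\mapsto n-j$, and $D_{n-t}=D_t$.

\subsection*{The expansion}

Let $z\in\{0,\ldots,n\}$. Write $u_j=u_j(z)$, and form $u_j'$ with the
parameter $n/2-z$ in place of $b$. By \eqref{eq: rec},
$2u_j'=a_{j+1}u_{j+1}-a_ju_{j-1}$ for all $0\le j\le n$. For
$v\in\{\phi,\chi\}$ put
\[
\omega_j(v)=u_jv_j'-u_j'v_j,\qquad
\omega_j^\pm(v)=\omega_j(v)\pm(z-x)u_jv_j .
\]
For $j<n$ we have
$\omega_j^+(v)=a_{j+1}(u_jv_{j+1}-u_{j+1}v_j)=\omega_{j+1}^-(v)$. Also
$\omega_0^-(\phi)=\omega_n^+(\phi)=0$, because $u$ and $\phi$ satisfy
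\eqref{eq: rec} at both ends. Telescoping gives
\[
0=\sum_{j=0}^n\big[\omega_j^+(\phi)\omega_j^+(\chi)
-\omega_j^-(\phi)\omega_j^-(\chi)\big]=2(z-x)Z,\qquad
Z=\sum_{j=0}^nu_j\big[\phi_j\omega_j(\chi)+\chi_j\omega_j(\phi)\big].
\]
So $Z=0$ if $z\ne x$. If $z=x$, then $\omega_j(\phi)=0$ and
$\omega_j(\chi)=1$, so $Z=\sum_ju_j^2=1$. On the other hand, summation by
parts and \eqref{eq: half} give
\[
Z=\sum_{j=0}^n\big(u_j^2D_j-2u_ju_j'G_j\big)
=\sum_{j=0}^nu_j^2D_j+\sum_{j=1}^nu_{j-1}u_jD_{j-1/2}.
\]
The terms containing $D_t$ and $D_{n-t}$ are equal. Hence, setting
\[
C_0(x)=(-1)^xD_{n/2}(x),\qquad
C_r(x)=2(-1)^xD_{(n-r)/2}(x)\quad(1\le r\le n),
\]
we obtain $\sum_r\psi_r(z)C_r(x)=\delta_z(x)$. This is the required
expansion. It says that two square matrices are inverse to each other, so
also $\langle C_r,\psi_s\rangle=0$ for $s\ne r$. Thus $C_r$ is orthogonal
to a basis of $\mathcal P_r^\perp$, that is, $C_r\in\mathcal P_r$.

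\subsection*{The uniform bound}

It remains to prove $|D_t|\le16$. We may assume $t\ge n/2$. Replacing $x$
by $n-x$ turns $\phi_j,\chi_j$ into $(-1)^j\phi_j,-(-1)^j\chi_j$ and leaves
$|D_t|$ unchanged, so we may also assume $b\ge0$.

Let $j_0=\lceil N/2\rceil$. The sequence $q_j$ is concave, it decreases for
$j\ge j_0$, and $q_{j_0}>0$. Let $j_2\le n$ be the last index with
$q_{j_2}>0$. For $j_0\le j\le j_2$ put $\kappa_j=\sqrt{q_j}$, and define
$\theta_j\in(0,\pi/2]$ and $t_j$ by
\[
\cos\theta_j=\frac b{a_j},\qquad\sin\theta_j=\frac{\kappa_j}{a_j},\qquad
t_j=\frac{\kappa_j-\kappa_{j+1}}{\kappa_j+\kappa_{j+1}}\quad(j<j_2).
\]
The $\theta_j$ are nonincreasing. The $t_j$ are nonnegative and
nondecreasing, because a positive concave sequence is log--concave. Let
$j_1$ be the largest index in $[j_0,j_2]$ such that
\begin{equation}\label{eq: slow}
t_{j-1}\le\tfrac14\sin\theta_j\qquad\text{for all }j_0<j\le j_1 .
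\end{equation}
We treat three ranges of steps in turn.

\medskip\noindent\textbf{1) Steps $j_0\le j\le j_1$.}
For any step $j\in[j_0,j_2]$, a solution $v$ and $l\in\{j-1,j\}$, put
$w_l(v)=\kappa_j^{1/2}v_l+\mathrm i\,\kappa_j^{-1/2}v_l'$. Then
\eqref{eq: transfer} reads $w_j(v)=e^{-\mathrm i\theta_j}w_{j-1}(v)$.
Consequently
\[
w_l(\phi)\overline{w_l(\chi)}=\sigma_j-\mathrm i,\qquad
\sigma_j=\kappa_j\phi_l\chi_l+\phi_l'\chi_l'/\kappa_j,
\]
is the same for both values of $l$. The numbers $D_{j-1}$, $D_{j-1/2}$ and
$D_j$ are the imaginary parts of $w_{j-1}(\phi)w_{j-1}(\chi)$,
$w_{j-1}(\phi)w_j(\chi)$ and $w_j(\phi)w_j(\chi)$. Therefore
\begin{equation}\label{eq: amplitude}
|D_{j-1}|,\ |D_{j-1/2}|,\ |D_j|\ \le\ |w_j(\phi)|\,|w_j(\chi)|
=\sqrt{1+\sigma_j^2}.
\end{equation}
The reflection $l\mapsto n-l$ either fixes $j_0-1$ or exchanges it with
$j_0$. Hence $\sigma_{j_0}=0$.

For $j_0\le j<j_2$ put
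$V_j(\kappa)=\kappa\phi_j\chi_j-\phi_j'\chi_j'/\kappa$. Evaluating both
$\sigma_j$ and $\sigma_{j+1}$ at $l=j$ gives
$\sigma_j-\sigma_{j+1}=t_j\big(V_j(\kappa_j)+V_j(\kappa_{j+1})\big)$.
The rotations in steps $j$ and $j+1$ give
\[
D_{j-1/2}=D_j\cos\theta_j+V_j(\kappa_j)\sin\theta_j,\qquad
D_{j+1/2}=D_j\cos\theta_{j+1}-V_j(\kappa_{j+1})\sin\theta_{j+1}.
\]
So, with $d_j=D_{j-1/2}/\sin\theta_j$,
\[
\sigma_j-\sigma_{j+1}=t_j(d_j-d_{j+1})
+t_jD_j(\cot\theta_{j+1}-\cot\theta_j).
\]
Let $M=\max_{j_0\le j\le j_1}(1+\sigma_j^2)^{1/2}$ and $j_0<l\le j_1$. Sum
the last identity over $j_0\le j<l$. By Abel summation and
\eqref{eq: amplitude}, the first terms contribute at most
$2t_{l-1}M/\sin\theta_l$ in absolute value. The second terms contribute at
most $t_{l-1}M\cot\theta_l$. By \eqref{eq: slow}, $|\sigma_l|\le3M/4$.
Hence $M^2\le1+9M^2/16$, which gives $M\le4/\sqrt7$. By
\eqref{eq: amplitude}, $|D_t|\le4/\sqrt7$ for $n/2\le t\le j_1$.

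\medskip\noindent\textbf{2) Steps $j_1<j\le j_2$.}
Suppose $L=j_2-j_1\ge1$, and write $\kappa=\kappa_{j_1}$,
$\tilde\kappa=\kappa_{j_1+1}$ and $a=a_{j_1+1}$. We claim that
\[
\Sigma:=\sum_{j_1<j\le j_2}\frac{\kappa}{a_j}\le4 .
\]
If $L=1$, then $\Sigma\le a_{j_1}/a_{j_1+1}\le\sqrt2$. Let $L\ge2$.
Concavity and $q_{j_2}>0$ give $\kappa^2-\tilde\kappa^2<\kappa^2/L$, so
$\tilde\kappa>\kappa/\sqrt2$ and
$(\kappa+\tilde\kappa)^2\tilde\kappa>2\kappa^3$. Since \eqref{eq: slow}
fails at $j_1+1$,
\[
\frac14<\frac{t_{j_1}}{\sin\theta_{j_1+1}}
=\frac{(\kappa^2-\tilde\kappa^2)\,a}{(\kappa+\tilde\kappa)^2\tilde\kappa}
<\frac{a}{2L\kappa}.
\]
The concavity of $a_j^2$ and $a_{j_2+1}^2\ge0$ give
$a_{j_1+i}^2\ge a^2(L+1-i)/L$ for $1\le i\le L$. Thus
$\Sigma\le(\kappa/a)\sqrt L\sum_{i=1}^Li^{-1/2}\le2L\kappa/a<4$, as claimed.

Let $v\in\{\phi,\chi\}$, and let $|w(v)|$ be its modulus in step $j_1$. The
quantity $q_jv_l^2+v_l'^2$ is the same at the two ends $l=j-1,j$ of step
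$j$, and it does not increase when $q_j$ is replaced by $q_{j+1}$. Hence
$|v_l'|\le\kappa^{1/2}|w(v)|$ for $j_1\le l\le j_2$. In this range $b<a_j$,
so \eqref{eq: transfer} gives $|v_j|\le|v_{j-1}|+|v_{j-1}'|/a_j$. Therefore
$|v_l|\le(1+\Sigma)\kappa^{-1/2}|w(v)|$. It follows that
\[
|D_t|\le2(1+\Sigma)\,|w(\phi)|\,|w(\chi)|\le40/\sqrt7<16,\qquad
j_1\le t\le j_2 .
\]

\medskip\noindent\textbf{3) Steps $j_2<j\le n$.}
Here $q_j\le0$ and $b\ge a_j>0$. Changing the signs of both $\phi$ and
$\chi$ if necessary, assume $\phi_n>0$. By \eqref{eq: rec},
$\phi_n'=-b\phi_n<0$. The inverse of \eqref{eq: transfer} is
\[
a_j\phi_{j-1}=b\phi_j-\phi_j',\qquad a_j\phi_{j-1}'=b\phi_j'+q_j\phi_j .
\]
By downward induction, $\phi_j>0>\phi_j'$ for $j_2\le j\le n$. The same
equations show that, for $j>j_2$, the numbers
\[
\alpha_j=\frac{b|\phi_j'|}{a_j|\phi_{j-1}'|},\qquad
\beta_j=\frac{|\phi_j'|}{a_j\phi_{j-1}}
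\]
lie in $[0,1]$. Put $h_j=-\phi_j'\chi_j$, so that $\phi_j\chi_j'=1-h_j$
and $D_j=1-2h_j$. From $a_j\chi_j=b\chi_{j-1}+\chi_{j-1}'$ we get
$h_j=\alpha_jh_{j-1}+\beta_j(1-h_{j-1})$. So $D_j$ is the image of
$D_{j-1}$ under an affine map sending $[-1,1]$ into itself. This implies
$|D_j|\le\max(1,|D_{j-1}|)$, and hence $|D_j|\le16$ up to $j=n$. Finally,
\eqref{eq: half} and $b\ge a_j$ give $|D_{j-1/2}|\le16$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm: width}}

Only \eqref{eq: atleast} remains to be proved. Let $f=\one_{\{k,\ldots,n\}}$
and $e=e_m(f)$, and let $Q\in\mathcal P_m$ satisfy $\|f-Q\|_\infty=e$. By
\eqref{eq: duality}, $W^{(m)}_{k,n}=2e$.

The polynomial $Q(x+1)-Q(x)$ has degree at most $m-1$ and is within $2e$ of
$\delta_{k-1}$ on $\{0,\ldots,n-1\}$. The left inequality of
Corollary~\ref{cor: matrix}, applied on that set, gives
$2e\ge\tau_{n-1}(k-1,m-1)$. This is the lower bound, and it shows that
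$e>0$. Also $e<1/2$, as one sees from $\frac12+\lambda(x-k+\frac12)$ with
small $\lambda>0$.

For the upper bound we first prove that
\begin{equation}\label{eq: compare}
e\le e_m(\delta_{k-1}).
\end{equation}
By Chebyshev's alternation theorem, there are integers
$x_0<\cdots<x_{m+1}$ in $[0,n]$ at which $f-Q$ takes the values $\pm e$
alternately. The weights of the divided difference on these points also
alternate in sign. A multiple $\psi$ of these weights therefore satisfies
$\psi\perp\mathcal P_m$, $\|\psi\|_1=1$ and $\langle f,\psi\rangle=e$, and
$\psi$ has the sign of $f-Q$ at each $x_l$.

Put $\Psi_l=\sum_{s\ge l}\psi(x_s)$, so that $\Psi_0=0$. Summation by parts
gives $\sum_{l=1}^{m+1}\Psi_l\int_{x_{l-1}}^{x_l}T'=0$ for every polynomial
$T$ of degree at most $m$. A nonzero step function orthogonal to all
polynomials of degree less than $m$ changes sign at least $m$ times. So
$\Psi_1,\ldots,\Psi_{m+1}$ alternate strictly in sign. Since
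$\langle f,\psi\rangle\ne0$, there is an $i$ with $x_i<k\le x_{i+1}$, and
$\Psi_{i+1}=e$. It follows that
\[
\psi(x_i)=\Psi_i-\Psi_{i+1}\le-e,\qquad Q(x_i)=e,\qquad Q(x_{i+1})=1-e .
\]

Suppose $x_i<k-1$, and insert the point $k-1$ among the $x_l$. This yields
$m+2$ consecutive intervals. Up to $x_i$, the increments of $Q$ on them
alternate in sign, the last being positive. The increment on $[x_i,k-1]$
is at most $0$, and the one on $[k-1,x_{i+1}]$ is at least $1-2e>0$. After
$x_{i+1}$ they alternate again, the first being positive. Discard
$[x_{i+1},x_{i+2}]$ if it is present. By the mean value theorem, $Q'$
takes weakly alternating values, not all zero, at $m+1$ or more points.
Its divided difference on these points is then nonzero, which is impossible
because $\deg Q'<m$. So $x_i=k-1$, and
$e_m(\delta_{k-1})\ge|\psi(k-1)|\ge e$. This proves \eqref{eq: compare}.

All terms of \eqref{eq: atleast} are invariant under $k\mapsto n+1-k$, so
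we may assume $x:=k-1\le n/2$. By orthonormality and the Cauchy--Schwarz
inequality,
\[
\sum_{j\le s}u_j(x)^2=\max_{0\ne T\in\mathcal P_s}
\frac{\binom nxT(x)^2}{\sum_z\binom nzT(z)^2}.
\]
We have $\binom nz\ge\binom{n-1}z$ and $\binom nx\le2\binom{n-1}x$. So for
$s<n$ this sum is at most twice the corresponding sum with $n-1$ in place
of $n$. Both $\tau_n(x,m)$ and $\tau_{n-1}(x,m-1)$ are geometric means of
such sums, with $s=\lfloor(n-m-1)/2\rfloor$ and $s=\lceil(n-m-1)/2\rceil$.
Hence $\tau_n(x,m)\le2\tau_{n-1}(x,m-1)$. By \eqref{eq: compare} and
\eqref{eq: exactly},
\[
W^{(m)}_{k,n}\le W_m(\{k-1\})\le128\,\tau_n(k-1,m)
\le256\,\tau_{n-1}(k-1,m-1).
\]
This completes the proof. \qed

\section*{Appendix C: Proof of Theorem \ref{thm: number}}

After complementing and reflecting, $f=\one_A$ satisfies $f(k-1)=1$ and
vanishes on $[k,n-k]$. In the case of the event $\{S\ge k\}$ we take
$f=\one_{\{0,\ldots,k-1\}}$. We extend $f$ and the $u_j$ by zero outside
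$\{0,\ldots,n\}$.

\subsection*{The rate function}

Put $\gamma(v,y)=\arcosh\max\{1,y/(2a_v)\}$ for $0<v\le N/2$. This is
nonincreasing in $v$ and nondecreasing in $y$. We have
\begin{equation}\label{eq: rate2}
I(t,y)=2\int_t^{N/2}\gamma(v,y)\,dv .
\end{equation}
Indeed, both sides vanish for $y\le2a_t$. For $2a_t<y<N$, the substitution
$z=N-2v$ shows that the derivative in $y$ of the right side is
\[
\int_{\sqrt{N^2-y^2}}^{N-2t}\frac{dz}{\sqrt{z^2-(N^2-y^2)}}
=\arcosh\frac{N-2t}{\sqrt{N^2-y^2}}
=\artanh\frac{\sqrt{y^2-4a_t^2}}{N-2t}.
\]
Since $\artanh z\ge z$, formula \eqref{eq: rate} gives
\begin{equation}\label{eq: growth}
I(k,y')-I(k,y)\ge\frac{(y'-y)^2}{2N},\qquad2a_k\le y\le y'\le N .
\end{equation}
Put $\Lambda=(m^*)^2/N$. As $m^*\ge2a_k$, we have $\Lambda\ge2k$. Either
$m^*=N$, or
\[
\ln(1/\varepsilon)=I(k,m^*)\le I(0,m^*)=\int_0^{m^*}\artanh(s/N)\,ds
\le\Lambda .
\]
Hence $\Lambda\to\infty$. By \eqref{eq: growth},
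$2a_k\le m^*\le2a_k+\sqrt{2N\ln(1/\varepsilon)}$. Moreover
$I(0,y)\sim y^2/(2N)$ for $y=o(N)$. These facts give the two special cases
of the theorem once the general statement is proved.

\subsection*{Estimates for the Krawtchouk functions}

Let $y=n-2j$ and $\varrho_x=u_j(x-1)/u_j(x)$. The equation $Ju_j=yu_j$ gives
\begin{equation}\label{eq: ratio}
\varrho_0=0,\qquad\varrho_x=\frac{a_x}{y-a_{x-1}\varrho_{x-1}}.
\end{equation}
Starting from $u_j(0)>0$, induction on $x$ shows that
\begin{equation}\label{eq: ratiobound}
u_j(x)>0\quad\text{and}\quad\varrho_x\le e^{-\gamma(x,y)}
\qquad\text{if }1\le x\le N/2\text{ and }2a_x\le y .
\end{equation}
In fact, with $\gamma=\gamma(x,y)$, the denominator in \eqref{eq: ratio} is
at least $a_x(2\cosh\gamma-e^{-\gamma})=a_xe^\gamma$.

Let $2a_k<m<n$, and let $\bar x$ be the largest integer $\le N/2$ with
$2a_{\bar x}\le m$. For $x<k$ and $n-2j\ge m$, formulas
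\eqref{eq: ratiobound} and \eqref{eq: rate2} give
\[
u_j(x)^2\le u_j(\bar x)^2\exp\Big(-2\sum_{v=k}^{\bar x}\gamma(v,m)\Big)
\le u_j(\bar x)^2e^{-I(k,m)}.
\]
Summing over $j$ gives $\tau_n(n-x,m)=\tau_n(x,m)\le e^{-I(k,m)}$. The
function $f$ is a sum of at most $2k$ functions $\delta_x$ or
$\delta_{n-x}$ with $x<k$. So, by \eqref{eq: exactly},
\begin{equation}\label{eq: upper}
W_m(A)\le256\,k\,e^{-I(k,m)} .
\end{equation}

In the other direction, let $y=n-2j\ge2a_k$. By \eqref{eq: ratiobound} and
\eqref{eq: rate2},
\[
u_j(k-1)^2\ge u_j(0)^2\exp\Big(2\sum_{v=1}^{k-1}\gamma(v,y)\Big)
\ge2^{-n}\binom nj\,e^{I(1,y)-I(k,y)}.
\]
The usual entropy estimate \cite[Ch.~10, Lemma~7]{MS} gives
$2^{-N}\binom Ni\ge(2N)^{-1/2}e^{-I(0,N-2i)}$ for $1\le i\le N/2$. Apply it
with $i=j+1$, and use $\binom nj=\frac{j+1}N\binom N{j+1}$, to get
$2^{-n}\binom nj\ge(1-y/N)(2N)^{-1/2}e^{-I(0,y)}$. Also
\[
I(0,y)-I(1,y)\le\int_0^1\ln\frac{y^2}{vn}\,dv=1+\ln(y^2/n).
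\]
Altogether,
\begin{equation}\label{eq: lower}
u_j(k-1)^2\ge\frac{(1-y/N)\,n}{3y^2\sqrt{2N}}\;e^{-I(k,y)} .
\end{equation}

\subsection*{Conclusion of the proof}

Fix $\delta\in(0,1/2)$, and first let $m=\lceil(1+\delta)m^*\rceil$. If
$m\ge n$, then $W_m(A)=0$. Otherwise $I(k,m^*)=\ln(1/\varepsilon)$, and
\eqref{eq: upper} and \eqref{eq: growth} give
$W_m(A)\le128\,\Lambda e^{-\delta^2\Lambda/2}\varepsilon$. This is less
than $\varepsilon$ for large $n$.

Now let $m=\lfloor(1-\delta)m^*\rfloor$, and suppose for contradiction that
$W_m(A)\le\varepsilon$ along a subsequence. Passing to a further
subsequence, we may assume that
\[
2a_k/m^*\to\alpha\in[0,1],\qquad f(k+l)\to g(l)\quad(l\in\mathbb Z).
\]
Then $g(-1)=1$, and under either hypothesis of the theorem $g(l)=0$ for
$l\ge0$. If $\alpha>0$, then $k\ge a_k^2/N\sim\alpha^2\Lambda/4\to\infty$,
so $a_{k+l}/a_k\to1$ for each $l$. We shall use the following consequence
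of Corollary~\ref{cor: matrix}:
\begin{equation}\label{eq: test}
\Big|\sum_x(-1)^xf(x)\xi(x)\eta(x)\Big|\le\varepsilon\,\|\xi\|_2\|\eta\|_2
\qquad\text{for }\xi,\eta\in\operatorname{span}\{u_j:n-2j>m\}.
\end{equation}

\medskip\noindent\textbf{Case 1: $\alpha=1$.}
Here $m/a_k\to2-2\delta$. Take a smooth real function $\varphi$ supported
in $(2-\delta,3)$, with $\varphi(2)=1$. Fix $s\in\mathbb Z$. For large $n$,
the vector $\xi=\varphi(J/a_k)\delta_{k+s}$ is admissible in
\eqref{eq: test}.

Let $J_\infty$ be the adjacency operator of $\mathbb Z$. We claim that
$\xi(k+\cdot)\to\varphi(J_\infty)\delta_s$ in $\ell^2(\mathbb Z)$. With a
polynomial $p$ in place of $\varphi$, this follows from $a_{k+l}/a_k\to1$.
Moreover, by \eqref{eq: arcsine},
\[
\|(\varphi-p)(J/a_k)\delta_{k+s}\|_2^2\longrightarrow
E\big[(\varphi-p)^2(2\cos U)\big]=\|(\varphi-p)(J_\infty)\delta_s\|_2^2 .
\]
The limit can be made arbitrarily small by the choice of $p$, which proves
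the claim.

The entries of $\varphi(J_\infty)\delta_0$ are the Fourier coefficients of
the smooth function $\varphi(2\cos t)$. Their squares $h(l)$ thus decrease
faster than any power of $|l|$, and $\sum_lh(l)>0$. Letting $n\to\infty$ in
\eqref{eq: test} with $\eta=\xi$ gives
\[
\sum_l(-1)^lg(l)h(l-s)=0\qquad\text{for all }s\in\mathbb Z .
\]
The Fourier series of $h$ is smooth and nonzero near $0$. So the Fourier
series of $g$, as a distribution on the circle, vanishes near $\pi$. It is
therefore supported in $[-\sigma,\sigma]$ for some $\sigma<\pi$, and $g$ is
the restriction to $\mathbb Z$ of an entire function of exponential type at
most $\sigma$. By Carlson's theorem \cite[\S9.2]{Boas}, an entire function
of exponential type less than $\pi$ that vanishes at $0,1,2,\ldots$ is
identically zero. This contradicts $g(-1)=1$.

\medskip\noindent\textbf{Case 2: $\alpha<1$.}
The function $F(z)=\sum_{l\ge0}g(-1-l)z^l$ is analytic in the unit disc and
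$F(0)=1$, so its zeros are isolated. We can thus choose $\beta$ with
$\max(\alpha,1-\delta)<\beta<1$ such that
\[
F(-\rho^2)\ne0,\qquad\text{where }
\rho=\frac{\alpha}{\beta+\sqrt{\beta^2-\alpha^2}}\in[0,1).
\]
Let $\mathcal J$ be the set of integers $j$ with
$\beta m^*\le n-2j\le\beta m^*+\sqrt n$. Since $\sqrt n=o(m^*)$, for large
$n$ these $j$ satisfy $\max(m,2a_k)<n-2j\le\beta'm^*\le n$, where
$\beta'=(1+\beta)/2$.

Uniformly in $j\in\mathcal J$, \eqref{eq: ratiobound} gives
$\varrho_x\le\rho+o(1)$ for all $x<k$. Furthermore $\varrho_{k-l}\to\rho$
for each fixed $l\ge1$, where we set $\varrho_x=0$ for $x<0$. For
$\alpha=0$ this follows from the bound just stated. For $\alpha>0$, the
maps in \eqref{eq: ratio} at $x=k-l$ converge uniformly on $[0,1]$ to
$\varrho\mapsto1/(2\beta/\alpha-\varrho)$. This is a contraction of $[0,1]$
with fixed point $\rho$, and the assertion follows by starting the
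iteration a large fixed number of steps earlier. Therefore
\[
u_j(k-1-l)/u_j(k-1)\longrightarrow\rho^l\qquad(l\ge0),
\]
uniformly in $j\in\mathcal J$, and these ratios are dominated by a
convergent geometric series.

Let $\xi_0$ and $\xi_1$ be the sums of the $u_j$ over the even and the odd
$j\in\mathcal J$, respectively. By \eqref{eq: sym},
$\xi_i(n-x)=(-1)^i\xi_i(x)$. Hence, for $i=0,1$,
\[
(-1)^{k-1}\,\frac{\sum_x(-1)^xf(x)\xi_0(x)\xi_i(x)}{\xi_0(k-1)\xi_i(k-1)}
=F(-\rho^2)+(-1)^{n+i}\sum_{l\ge0}f(n-k+1+l)(-\rho^2)^l+o(1).
\]
For one of the two values of $i$, the right side has absolute value at
least $|F(-\rho^2)|-o(1)$. Each $\xi_i$ is a sum of $(1+o(1))\sqrt n/4$
orthonormal functions, all positive at $k-1$. So \eqref{eq: test},
\eqref{eq: lower} and \eqref{eq: growth} give, with constants $c,c'>0$
independent of $n$,
\[
\varepsilon\ \ge\ c\sqrt n\,\min_{j\in\mathcal J}u_j(k-1)^2
\ \ge\ \frac{c'}{\Lambda}\,e^{-I(k,\beta'm^*)}
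\ \ge\ \frac{c'}{\Lambda}\,e^{(1-\beta')^2\Lambda/2}\,\varepsilon .
\]
This is impossible, because $\Lambda\to\infty$.

We have shown that
$(1-\delta)m^*<m_\varepsilon(A)\le\lceil(1+\delta)m^*\rceil$ for large $n$.
As $\delta$ is arbitrary, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{BMTW} A.~Bogdanov, N.~S. Mande, J.~Thaler and C.~Williamson.
Approximate degree, secret sharing, and concentration phenomena. In
\emph{APPROX/RANDOM 2019}, LIPIcs 145, 2019.

\bibitem{BP} E.~Boros and A.~Pr\'ekopa. Closed form two-sided bounds for
probabilities that at least $r$ and exactly $r$ out of $n$ events occur.
\emph{Math. Oper. Res.}, 14:317--342, 1989.

\bibitem{BCWZ} H.~Buhrman, R.~Cleve, R.~de~Wolf and C.~Zalka. Bounds for
small-error and zero-error quantum algorithms. In \emph{Proc. 40th FOCS},
358--368, 1999.

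\bibitem{DiCecco} D.~Di~Cecco. Upper and lower bounds for the reliability
measure of a discrete distribution conditionally on the first three
moments. arXiv:1201.6387, 2012.

\bibitem{KLS} J.~Kahn, N.~Linial and A.~Samorodnitsky.
Inclusion-exclusion: exact and approximate. \emph{Combinatorica},
16:465--477, 1996.

\bibitem{LMKRR} U.~Leonhardt, M.~Munroe, T.~Kiss, Th.~Richter and
M.~G. Raymer. Sampling of photon statistics and density matrix using
homodyne detection. \emph{Opt. Commun.}, 127:144--160, 1996.

\bibitem{LN} N.~Linial and N.~Nisan. Approximate inclusion-exclusion.
\emph{Combinatorica}, 10:349--365, 1990.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of
Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Paturi} R.~Paturi. On the degree of polynomials that approximate
symmetric Boolean functions. In \emph{Proc. 24th STOC}, 468--474, 1992.

\bibitem{PT} J.~P\"oschel and E.~Trubowitz. \emph{Inverse Spectral Theory}.
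Academic Press, 1987.

\bibitem{Prekopa} A.~Pr\'ekopa. Sharp bounds on probabilities using linear
programming. \emph{Oper. Res.}, 38:227--239, 1990.

\bibitem{Rakhmanov} E.~A. Rakhmanov. Bounds for polynomials with a unit
discrete norm. \emph{Ann. of Math.}, 165:55--88, 2007.

\bibitem{Sherstov} A.~A. Sherstov. Approximate inclusion-exclusion for
arbitrary symmetric functions. \emph{Comput. Complexity}, 18:219--247, 2009.

\bibitem{deWolf} R.~de~Wolf. A note on quantum algorithms and the minimal
degree of $\varepsilon$-error polynomials for symmetric functions.
\emph{Quantum Inf. Comput.}, 8:943--950, 2008.

\end{thebibliography}

\end{document}
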